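# On the price of trimming by depth: exact bias bounds for depth-based fuzzy trimmed means

Claude

*Autonomous unpublished manuscript*

**Abstract**

A depth orders the data once, so the observations that it retains are nested across trimming proportions. The empirical fuzzy trimmed mean is free from this constraint. We determine what the constraint costs for random fuzzy numbers with finite second moment. Bias is measured from the Aumann-type mean of the uncontaminated distribution, in units of its Fréchet standard deviation, in the worst case over distributions and contaminations. With contamination and trimming proportion $\beta<1/2$, every estimator has bias at least $\kappa(\beta)=\sqrt{\beta/(1-2\beta)}$. We prove that a depth whose trimmed means have finite bias at all proportions below $1/2$ has bias at least $\max\{1,2\sqrt\beta\}\,\kappa(\beta)$, and that this bound is sharp for each fixed $\beta$. If one depth has to serve all proportions, the best constant in front of $\kappa$ is $\sqrt2$, whereas the empirical fuzzy trimmed mean has constant $2$. The lower bounds hold for every depth. Their sharpness is proved for randomized depths on all such distributions and, up to an arbitrarily small error, for non-randomized depths on the atomless ones.

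*Keywords:* Fuzzy numbers, Depth-based fuzzy trimmed mean, Empirical fuzzy trimmed mean, Maximum bias, Nested trimming, $D_\theta$-depth

## 1. Introduction

Two kinds of trimmed mean are available for fuzzy number-valued data. The empirical fuzzy trimmed mean (Colubi and González-Rodríguez [1], Sinova *et al.* [2]) keeps the part of the data with the smallest variance, following the impartial trimming of Gordaliza [3] and Cuesta-Albertos and Fraiman [4]. Depth-based trimmed means keep the deepest observations, as in Fraiman and Muniz [5]. Sinova [6] brought the second kind to the fuzzy setting, introduced the $D_\theta$-depth, and compared the maximum biases of both kinds by simulation. She also proposed the search for further depths, and several have since been studied (see González-De La Fuente *et al.* [7]).

This raises the question of how far a better depth could improve the estimator. The theory of depth-based trimmed means known to us deals with a particular depth (Zuo [8]) or with consistency and limit laws (Cholaquidis *et al.* [9]). The closest bias bounds come from robust aggregation. In the scale used here, Allouah *et al.* [10] showed that no estimator has bias below
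$$\kappa(\beta)=\sqrt{\beta/(1-2\beta)},$$
and Bareilles *et al.* [11] obtained the lower bound $2\kappa(\beta)$ for the MultiKrum rule when $\beta<1/3$. These bounds concern one trimming proportion at a time.

Our starting point is a property that all depths share: an observation that survives heavy trimming also survives light trimming. The cost of nested solutions is a familiar theme in clustering (Mettu and Plaxton [12]), but we have not found it studied for the bias of trimmed means. We compute it in two senses.

First, let $0<\beta<\tau\le1/2$, and require the bias to be finite at all proportions below $\tau$. Then the infimum of the bias at proportion $\beta$ is
$$\Lambda_\tau(\beta)=\max\left\{\kappa(\beta),\ \frac{\beta}{\sqrt{\tau(1-\beta-\tau)}}\right\}.\tag{1}$$
This exceeds $\kappa(\beta)$ exactly when $2\beta+\tau>1$. For $\tau=1/2$ it equals $\max\{1,2\sqrt\beta\}\kappa(\beta)$, so trimming by depth is free up to $\beta=1/4$ and has a positive cost beyond that point.

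Secondly, the smallest constant $C$ for which a single depth has bias at most $C\kappa(\beta)$ at all $\beta<1/2$ is $\sqrt2$. It is attained by an explicit rule built on the deepest point of the $D_\theta$-depth. The corresponding constant is $2$ for the empirical fuzzy trimmed mean, and infinite for the $D_\theta$-depth-based one.

Both statements assume finite second moments and allow randomized depths or, equivalently, fractional weights. On atomless distributions the same values are the infima over non-randomized depths.

Section 2 fixes the framework, and Section 3 evaluates the two existing estimators. The lower bound is proved in Section 4. Sections 5 and 6 establish its sharpness, over all proportions at once and at each fixed proportion respectively. Section 7 removes the randomization, and Section 8 closes with some remarks.

## 2. Preliminaries on fuzzy numbers and trimming

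Fix $\theta>0$, and let $\mathbb F=\mathcal F_c^2(\mathbb R)$ be the space of fuzzy numbers with square integrable support function, endowed with the metric
$$D_\theta(x,y)=\left(\int_{(0,1]}\big[(\operatorname{mid}x_\alpha-\operatorname{mid}y_\alpha)^2+\theta(\operatorname{spr}x_\alpha-\operatorname{spr}y_\alpha)^2\big]\,d\alpha\right)^{1/2}.$$
As in [6], the 0-levels may be unbounded. The support function then identifies $\mathbb F$ with a closed convex cone of a separable Hilbert space $\mathcal H$. It preserves sums and products by nonnegative scalars, and turns $D_\theta(x,y)$ into $\|x-y\|$. The crisp numbers form an isometric copy of $\mathbb R$ in $\mathbb F$. No other property of $\mathbb F$ will be used.

Let $\mathcal P$ be the class of Borel distributions on $\mathbb F$ with finite second moment, and let $\mathcal P_0$ be the subclass of the atomless ones.

**Definition 2.1.** *A **$\beta$-trimming** of $P\in\mathcal P$ is a measurable function $w:\mathbb F\to[0,1]$ with $\int w\,dP=1-\beta$. The Aumann-type mean and the Fréchet variance of the retained part are*
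$$\mu(w)=\frac1{1-\beta}\int w(x)\,x\,dP(x),\qquad \sigma^2(w)=\frac1{1-\beta}\int w(x)\,\|x-\mu(w)\|^2\,dP(x).$$

One can write $P=(1-\varepsilon)F+\varepsilon G$ with $\varepsilon\le\beta$ and some distribution $G$ if and only if $F=gP/(1-\beta)$ for a $\beta$-trimming $g$. The $\beta$-trimmings of $P$ therefore list all the candidates for the uncontaminated distribution.

**Definition 2.2.** *The **relative maxbias** at proportion $\beta$ of a functional $T$, on $\mathcal P$ or on $\mathcal P_0$, is the least constant $b$ such that*
$$\|T(P)-\mu(g)\|\le b\,\sigma(g)$$
*for every $P$ in the class and every $\beta$-trimming $g$ of $P$. It is infinite if no such constant exists.*

This is the population form of the square root of the robustness coefficient in [10, 11]. It differs from the maxbias simulated in [6] in two ways: it is uniform over the uncontaminated distribution, and its target is the mean of that distribution.

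A *depth* will be any assignment of a measurable real function $D(\cdot\,;P)$ to each $P$ in the class. No axioms are imposed. Its $\beta$-trimming is
$$w_\beta=I_{\{D>\gamma\}}+p\,I_{\{D=\gamma\}},$$
where $\gamma$ and $p\in[0,1]$ are chosen so that the retained mass is $1-\beta$. These trimmings decrease as $\beta$ grows.

**Definition 2.3.** *A **nested rule** assigns to each $P$ in the class a family of $\beta$-trimmings $w_\beta$, $0<\beta<1/2$, such that $w_t\le w_\beta$ $P$-a.s. whenever $t\ge\beta$. We write $B(\beta)$ for the relative maxbias at proportion $\beta$ of $P\mapsto\mu(w_\beta)$.*

Every depth gives a nested rule. Conversely, attach an independent uniform variable $U$ to each observation $x$. The randomized depth $\sup\{\beta:U\le w_\beta(x)\}$, with $\sup\emptyset=0$, then reproduces the rule.

In the examples, $Q_a$ denotes the uniform distribution on the crisp numbers in $[a,a+\delta]$, with $\delta\downarrow0$. All the examples lie in $\mathcal P_0$, so the lower bounds hold on both classes.

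## 3. The empirical and the $D_\theta$-depth-based fuzzy trimmed means

As a functional, the empirical fuzzy trimmed mean is $\mu(g^*)$, where $g^*$ is any $\beta$-trimming of minimum variance. The next result is included as a benchmark. Part (a) is the bound of [10], and the upper bound in (b) is the usual overlap argument (see Steinhardt *et al.* [13]).

**Proposition 3.1.** *Let $0<\beta<1/2$. On $\mathcal P$ and on $\mathcal P_0$:*

*(a) every functional has relative maxbias at least $\kappa(\beta)$;*

*(b) the empirical fuzzy trimmed mean has relative maxbias exactly $2\kappa(\beta)$.*

*Proof.* Take $P=\beta Q_{-1}+(1-2\beta)Q_0+\beta Q_1$, and let $g_\pm$ discard the cluster at $\mp1$. Then
$$\mu(g_\pm)=\pm\frac{\beta}{1-\beta}+O(\delta),\qquad \sigma(g_\pm)=\frac{\sqrt{\beta(1-2\beta)}}{1-\beta}+O(\delta).\tag{2}$$
A relative maxbias $b$ forces $\|\mu(g_+)-\mu(g_-)\|\le b(\sigma(g_+)+\sigma(g_-))$, which gives (a).

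A $\beta$-trimming of this $P$ keeps masses $p,q\in[0,\beta]$ of the outer clusters, with $p+q\ge\beta$. Its variance is
$$\frac{p+q}{1-\beta}-\frac{(p-q)^2}{(1-\beta)^2}+O(\delta).$$
The main term is minimal only at $(\beta,0)$ and $(0,\beta)$. Hence $\mu(g^*)$ is within $o(1)$ of one of the means in (2), and comparison with the other gives the lower bound $2\kappa(\beta)$.

For any $P$ and $g$, the function $\min\{g,g^*\}$ has mass at least $1-2\beta$. Let $m$ be the mean of the part that it retains. If that part is a fraction $p<1$ of $gP$, the variance decomposition gives $\sigma^2(g)\ge\frac p{1-p}\|m-\mu(g)\|^2$; if $p=1$, then $m=\mu(g)$. Since $p\ge(1-2\beta)/(1-\beta)$, we obtain $\|m-\mu(g)\|\le\kappa(\beta)\sigma(g)$. The same holds for $g^*$, and $\sigma(g^*)\le\sigma(g)$. □

The $D_\theta$-depth of [6] is $\big(1+\int\|x-y\|\,dP(y)\big)^{-1}$. Two examples place it on the same scale. The first configuration was used in [11] for MultiKrum.

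**Proposition 3.2.** *The $D_\theta$-depth has $B(\beta)\ge2\kappa(\beta)$ for $0<\beta<1/2$, and $B(\beta)\ge(1-\beta)/(1-2\beta)$ for $1/3\le\beta<1/2$.*

*Proof.* For $\beta Q_{-1}+(1-2\beta)Q_0+\beta Q_a$ with $0<a<1$, the cluster at $-1$ has the largest mean distance and is discarded. Compare with the trimming that discards the cluster at $a$, and let $\delta\downarrow0$ and $a\uparrow1$.

For the second bound take $\frac{1-\beta}2(Q_{-1}+Q_1)+\beta Q_R$ with $1<R<1/(1-2\beta)$. Up to $O(\delta)$, the mean distances at $1$, $R$ and $-1$ are
$$1-2\beta+\beta R<(1-\beta)R<1+\beta R.$$
As $\beta\ge1/3$, mass $(1-\beta)/2$ is retained at each of $1$ and $R$, so the trimmed mean tends to $(1+R)/2$. The trimming that discards $Q_R$ has limiting mean $0$ and variance $1$. Let $R\uparrow1/(1-2\beta)$. □

## 4. A lower bound for every depth

Under heavy trimming, a robust rule must keep the whole of a tight majority. Under lighter trimming, it cannot then discard the outliers that may be hidden in that majority.

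**Theorem 4.1.** *Let $0<\beta<t<1/2$. If a nested rule on $\mathcal P$ or on $\mathcal P_0$ has $B(t)<\infty$, then*
$$B(\beta)\ge\frac{\beta}{\sqrt{t(1-\beta-t)}}.$$

*Proof.* Take $P=(1-t)Q_0+tQ_1$. The $t$-trimming that keeps only $Q_0$ has mean and standard deviation at most $\delta$. Thus $\mu(w_t)\le(1+B(t))\delta$, and $w_t$ keeps a mass $O(\delta)$ of the cluster at $1$.

The function $w_\beta-w_t$ is nonnegative and has mass $t-\beta$. Hence $w_\beta$ keeps at most $t-\beta+O(\delta)$ of that cluster, and
$$\mu(w_\beta)\le\frac{t-\beta}{1-\beta}+O(\delta).$$
Let $g$ keep the whole cluster at $1$ and mass $1-t-\beta$ of the cluster at $0$. Then
$$\mu(g)=\frac t{1-\beta}+O(\delta),\qquad\sigma(g)=\frac{\sqrt{t(1-\beta-t)}}{1-\beta}+O(\delta).$$
Divide $\mu(g)-\mu(w_\beta)$ by $\sigma(g)$ and let $\delta\downarrow0$. □

**Corollary 4.2.** *For every nested rule on $\mathcal P$ or on $\mathcal P_0$, and in particular for every depth:*

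*(a) if $0<\beta<\tau\le1/2$ and $B(t)<\infty$ for all $t<\tau$, then $B(\beta)\ge\Lambda_\tau(\beta)$;*

*(b) $\sup_{0<\beta<1/2}B(\beta)/\kappa(\beta)\ge\sqrt2$.*

*Proof.* For (a), use Proposition 3.1(a) and let $t\uparrow\tau$ in Theorem 4.1. In (b) we may assume that $B$ is finite everywhere. Then (a) with $\tau=1/2$ gives $B(\beta)/\kappa(\beta)\ge2\sqrt\beta$, and we let $\beta\uparrow1/2$. □

The identity $\beta(1-2\beta)-\tau(1-\beta-\tau)=(\tau-\beta)(2\beta+\tau-1)$ shows that the second term of (1) is the larger one exactly when $2\beta+\tau>1$.

## 5. A rule with the best constant over all proportions

Let $c$ be a deepest point of the $D_\theta$-depth, that is, a minimizer over $\mathbb F$ of $z\mapsto\int\|x-z\|\,dP(x)$. One exists because this function is convex, continuous and coercive. Projection onto $\mathbb F$ does not increase distances to points of $\mathbb F$, so $c$ is also a minimizer over $\mathcal H$. Write $d(x)=\|x-c\|$.

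The first lemma extends the mean–median inequality (see Mallows [14]) to contaminated distributions.

**Lemma 5.1.** *For $0<\beta<1/2$ and every $\beta$-trimming $g$,*
$$\|c-\mu(g)\|^2\le\frac{\sigma^2(g)}{1-2\beta},\qquad\int g\,d^2\,dP\le\frac{2(1-\beta)^2}{1-2\beta}\,\sigma^2(g).$$

*Proof.* Put $\Delta=\|\mu(g)-c\|$, so that
$$\int g\,d^2\,dP=(1-\beta)(\sigma^2(g)+\Delta^2).\tag{3}$$
By (3), the second inequality follows from the first. For the first, assume $\Delta>0$ and put $e=(\mu(g)-c)/\Delta$. Define $\zeta(x)=\langle x-c,e\rangle/d(x)$ for $x\ne c$, and $\zeta(c)=-1$.

The right derivative at $0$ of $s\mapsto\int\|x-c-se\|\,dP$ is $-\int\zeta\,dP$, so $\int\zeta\,dP\le0$. The positive part satisfies $\zeta_+^2\le(1+\zeta)/2$, and hence $\int\zeta_+^2\,dP\le1/2$. By the Cauchy–Schwarz inequality,
$$(1-\beta)^2\Delta^2=\Big(\int g\,d\,\zeta\,dP\Big)^2\le\frac12\int g\,d^2\,dP.$$
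With (3), this gives $(1-2\beta)\Delta^2\le\sigma^2(g)$. □

We now define the rule. If $P(\{c\})<1-\beta$, put
$$w_\beta(x)=\frac{r_\beta^2}{r_\beta^2+d(x)^2},\tag{4}$$
where $r_\beta>0$ is the unique value for which $\int w_\beta\,dP=1-\beta$. Otherwise put $w_\beta=(1-\beta)I_{\{c\}}/P(\{c\})$. The rule is nested, because $c$ does not depend on $\beta$ and $r_\beta$ decreases with $\beta$.

The weights (4) are those of Student-type M-estimators (Kent and Tyler [15]). Gaining a factor $\beta$ in the squared bias by a local averaging step is also the idea behind the mixing procedure of [10].

**Lemma 5.2.** *For every $\beta$-trimming $g$,*
$$\Big\|\int(g-w_\beta)(x-c)\,dP\Big\|^2\le\beta\int g\,d^2\,dP.$$

*Proof.* If $P(\{c\})\ge1-\beta$, then $w_\beta(x)(x-c)$ vanishes and $P(d>0)\le\beta$. The claim is then the Cauchy–Schwarz inequality.

Otherwise write $w=w_\beta$ and $r=r_\beta$, so that $wd^2=r^2(1-w)$. Since $g$ and $w$ have the same mass,
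$$\gamma:=\int g(1-w)\,dP=\int(1-g)w\,dP,\qquad\int(1-g)(1-w)\,dP=\beta-\gamma.$$
It follows that $\int gwd^2\,dP=r^2\gamma$ and $\int(1-g)wd^2\,dP=r^2(\beta-\gamma)$. As $g-w=g(1-w)-(1-g)w$, the norm in the statement is at most
$$\begin{aligned}\int g(1-w)d\,dP+\int(1-g)wd\,dP&\le\sqrt\gamma\Big(\int g(1-w)d^2dP\Big)^{1/2}+\sqrt\gamma\,\sqrt{r^2(\beta-\gamma)}\\&=\sqrt\gamma\Big(\int g(1-w)d^2dP\Big)^{1/2}+\sqrt{\beta-\gamma}\Big(\int gwd^2dP\Big)^{1/2}.\end{aligned}$$
The Cauchy–Schwarz inequality in $\mathbb R^2$ bounds the last sum by $(\beta\int gd^2\,dP)^{1/2}$. □

**Theorem 5.3.** *On $\mathcal P$, the rule above has $B(\beta)\le\sqrt2\,\kappa(\beta)$ for all $0<\beta<1/2$. Consequently, the minimum of $\sup_\beta B(\beta)/\kappa(\beta)$ over all nested rules is $\sqrt2$.*

*Proof.* We have $(1-\beta)(\mu(g)-\mu(w_\beta))=\int(g-w_\beta)(x-c)\,dP$. Lemmas 5.2 and 5.1 then give
$$\|\mu(g)-\mu(w_\beta)\|^2\le\frac{2\beta}{1-2\beta}\,\sigma^2(g).$$
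Optimality follows from Corollary 4.2(b). □

As a randomized depth, (4) ranks the observations by $d(x)^2U/(1-U)$. As a system of weights, it needs no randomization and applies directly to empirical distributions. Its distance from the mean of any $n-f$ of $n$ observations, with $0<f<n/2$ and $\beta=f/n$, is at most $\sqrt{2f/(n-2f)}$ times their standard deviation.

**Remark 5.4.** The non-randomized depth $1/(1+d)$ has convex upper level sets and satisfies $B\le2\sqrt2\,\kappa$ on $\mathcal P$. Indeed, its $\beta$-trimming $u$ keeps the points nearest to $c$, so $\int(1-g)ud\,dP\le\int g(1-u)d\,dP$. Hence $\int|g-u|\,d\,dP\le2(\beta\int gd^2dP)^{1/2}$, and Lemma 5.1 applies.

## 6. The exact bound at each proportion

We now show that the obstruction found in Theorem 4.1 is the only one at a fixed proportion. The main step is to trim optimally when a majority, concentrated at one point, has to be kept in full.

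In the next lemma $X$ is a square integrable $\mathcal H$-valued variable on a probability space $(\Omega,\mathbb P)$. Trimmings are functions on $\Omega$, and $\mu$ and $\sigma$ refer to $X$.

**Lemma 6.1.** *Let $0<\beta<1/2$, and let $X=0$ on an event $A$ of probability $1-t$. Assume that either $\beta<t\le1/2$, or $t=1$ and $A=\emptyset$. Let $K\ge\kappa(\beta)^2$ and, in the first case, also $K\ge\beta^2/(t(1-\beta-t))$. Then there is a $\beta$-trimming $w$, equal to $1$ on $A$, such that*
$$\|\mu(w)-\mu(g)\|^2\le K\sigma^2(g)\quad\text{for every }\beta\text{-trimming }g.$$

*Proof. Step 1: reduction to an average.* The $\beta$-trimmings equal to $1$ on $A$ form a nonempty, convex, weakly compact subset of $L^2(\mathbb P)$. Their means therefore form a convex, weakly compact set $Z\subset\mathcal H$. Each $g$ confines $\mu(w)$ to a closed ball, so by compactness it suffices to consider finitely many trimmings $g_1,\dots,g_N$.

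Consider the function
$$(z,\lambda)\mapsto\sum_j\lambda_j\big(\|z-\mu(g_j)\|^2-K\sigma^2(g_j)\big)$$
on the product of $Z$ and the simplex of probability vectors. It is convex and weakly lower semi-continuous in $z$, and linear in $\lambda$. By the minimax theorem (Sion [16]), the minimum in $z$ and the maximum in $\lambda$ can be interchanged. So we fix $\lambda$, write $\mathsf E$ for the $\lambda$-average over $j$, and look for $w$ with
$$\mathsf E\|\mu(w)-\mu(g_j)\|^2\le K\,\mathsf E\,\sigma^2(g_j).\tag{5}$$

*Step 2: choice of $w$.* Define
$$\bar g=\mathsf Eg_j,\qquad s_j=\int_A(1-g_j)\,d\mathbb P\in[0,\beta],\qquad s=\mathsf Es_j.$$
Put also
$$m=\int_{A^c}\bar g\,d\mathbb P=t-\beta+s,\qquad q=\frac sm\le\frac\beta t.$$
We take $w=I_A+(1-q)\bar g\,I_{A^c}$. Its mass is $1-t+m-s=1-\beta$.

This $w$ does not depend on $X$, and both sides of (5) are additive over an orthonormal basis of $\mathcal H$. We may therefore assume that $X$ is real-valued. Let
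$$M_j=\int g_jX\,d\mathbb P,\qquad M=\mathsf EM_j,\qquad V=\mathsf E(M_j-M)^2,\qquad S=\int\bar gX^2\,d\mathbb P.$$
Then $\int wX\,d\mathbb P=(1-q)M$. After multiplication by $(1-\beta)^2$, inequality (5) reads $V+q^2M^2\le K[(1-\beta)S-V-M^2]$, that is,
$$(1+K)V+(K+q^2)M^2\le K(1-\beta)S.\tag{6}$$

*Step 3: a Gram matrix.* Put $\varphi_j=(M_j-M)/\sqrt V$, or $\varphi_j=0$ if $V=0$. Then $\mathsf E\varphi_j=0$ and $\mathsf E\varphi_j^2\le1$. Let $\nu$ be the restriction of the measure $\bar g\,\mathbb P$ to $A^c$, and set $\psi=\mathsf E(\varphi_jg_j)/\bar g$. In $L^2(\nu)$ we have
$$\sqrt V=\langle X,\psi\rangle,\qquad M=\langle X,1\rangle,\qquad S=\|X\|^2,\qquad\|1\|^2=m.$$

Since $0\le g_j\le1$, pointwise $(\mathsf E\varphi_jg_j)^2\le\mathsf E(g_j-\bar g)^2\le\bar g(1-\bar g)$. Hence
$$\|\psi\|^2\le\int_{A^c}(1-\bar g)\,d\mathbb P=\beta-s.$$
Since $\int_{A^c}g_j\,d\mathbb P=t-\beta+s_j$ and $0\le s_j\le\beta$, we also have
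$$\langle\psi,1\rangle^2=(\mathsf E\varphi_js_j)^2\le\mathsf E(s_j-s)^2\le s(\beta-s).$$

Let $\Gamma$ be the Gram matrix of the vectors $\sqrt{1+K}\,\psi$ and $\sqrt{K+q^2}\,1$. The left side of (6) is at most $S$ times the largest eigenvalue of $\Gamma$. It thus suffices to show that $H=K(1-\beta)I-\Gamma$ is positive semi-definite. The estimates above and the equality $m+\beta-s=t$ give
$$\begin{aligned}H_{11}&\ge\big[K(1-2\beta)-\beta\big]+(1+K)s,\\ H_{22}&=\big[K(1-\beta-t)-q^2t\big]+(K+q^2)(\beta-s),\\ H_{12}^2&\le(1+K)(K+q^2)\,s(\beta-s).\end{aligned}$$
The first bracket is nonnegative because $K\ge\kappa(\beta)^2$. If $t\le1/2$, so is the second, because $q^2t\le\beta^2/t$. The diagonal entries are then nonnegative and $H_{11}H_{22}\ge H_{12}^2$. If $t=1$, then $s=q=0$, so $H_{22}=H_{12}=0$ and $H_{11}\ge0$. □

The degenerate case $A=\emptyset$ confirms that $\kappa$ is the right unit: it can be reached when nothing is required at other proportions.

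**Theorem 6.2.** *Let $0<\beta<\tau\le1/2$. Among the nested rules on $\mathcal P$ with $B(t)<\infty$ for all $t<\tau$, the infimum of $B(\beta)$ is $\Lambda_\tau(\beta)$. For $\tau=1/2$ it equals*
$$\sqrt{\frac\beta{1-2\beta}}\ \text{ if }\beta\le\tfrac14,\qquad\frac{2\beta}{\sqrt{1-2\beta}}\ \text{ if }\beta\ge\tfrac14.$$

*Proof.* The lower bound is Corollary 4.2(a). For the upper bound, fix $\eta\in(0,1)$ and write $\Lambda=\Lambda_\tau(\beta)$.

Given $P$, we work on $\Omega=\mathbb F\times(0,1)$ with $\mathbb P=P\otimes\text{Lebesgue}$ and $X(x,u)=x-c$, where $c$ is as in Section 5. Integrating out $u$ turns a trimming on $\Omega$ into one on $\mathbb F$. This preserves the retained distribution of $x$ and the order between trimmings, so it is enough to construct the rule on $\Omega$.

For $0\le t\le1$, let $A_t$ be the event of probability $1-t$ on which $\|X\|$ is smallest, with ties broken by $u$. These events decrease with $t$, and we take $A_1=\emptyset$. The function
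$$\rho(t)=\Big(\int_{A_t}\|X\|^2\,d\mathbb P\Big)^{1/2}$$
is continuous and nonincreasing. For $t<1/2$ and every $t$-trimming $g$, Lemma 5.1 gives
$$\rho(t)\le\Big(\int g\|X\|^2d\mathbb P\Big)^{1/2}\le C_t\,\sigma(g),\qquad C_t=(1-t)\sqrt{\frac2{1-2t}}.\tag{7}$$
By (7) and the first inequality of Lemma 5.1, $B(t)$ is finite whenever
$$\Big\|\int w_tX\,d\mathbb P\Big\|\le L\,\rho(t)\quad\text{with }L\text{ independent of }P.\tag{8}$$

Suppose first that $\rho(\beta)=0$, and take $w_t=I_{A_t}$ for all $t$. Then (8) holds with $L=1$, and the trimmed mean at proportion $\beta$ is $c$. As $P(d>0)\le\beta$, the Cauchy–Schwarz inequality and (3) give, for any $\beta$-trimming $g$ and $\Delta=\|\mu(g)-c\|$,
$$(1-\beta)\Delta^2\le\beta(\sigma^2(g)+\Delta^2).$$
Thus $\Delta\le\kappa(\beta)\sigma(g)$. From now on, assume $\rho(\beta)>0$.

*Step 1: the proportion $\beta$.* Let $t^*$ be the smallest $t\in(\beta,\tau]$ with $\rho(t)\le\eta\rho(\beta)$, and let $t^*=1$ if there is none. Put $A=A_{t^*}$ and $X'=XI_{A^c}$. The $L^2$ norm of $X-X'$ is $\rho(t^*)\le\eta\rho(\beta)$.

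The function $t\mapsto t(1-\beta-t)$ is concave, so its minimum on $[\beta,\tau]$ is attained at an endpoint. Hence $K=\Lambda^2$ satisfies the hypotheses of Lemma 6.1 for $X'$ and $A$. Let $w$ be the trimming that the lemma provides.

Replacing $X'$ by $X$ changes the standard deviation of a $\beta$-trimming $g$ by at most $\rho(t^*)/\sqrt{1-\beta}$. It changes $\mu(w)-\mu(g)$ by at most $\rho(t^*)/(1-\beta)$. By (7), therefore,
$$\|\mu(w)-\mu(g)\|\le b\,\sigma(g),\qquad b=\Lambda+2(\Lambda+1)C_\beta\,\eta.\tag{9}$$
We set $w_\beta=w$. Applying (9) to $g=I_{A_\beta}$ also gives
$$\Big\|\int wX\,d\mathbb P\Big\|\le(1+b)\rho(\beta).\tag{10}$$

*Step 2: larger proportions.* For $t\ge t^*$ put $w_t=I_{A_t}$, which satisfies (8) with $L=1$. For $\beta<t<t^*$ put
$$w_t=I_A+\frac{t^*-t}{t^*-\beta}\,(w-I_A).$$
These functions have mass $1-t$, and they decrease with $t$ because $w\ge I_A$. If moreover $t<\tau$, then $\rho(t)>\eta\rho(\beta)$, and (10) gives
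$$\Big\|\int w_tX\,d\mathbb P\Big\|\le\rho(t^*)+(1+b)\rho(\beta)\le\frac{2+b}\eta\,\rho(t).$$

*Step 3: smaller proportions.* Let $t<\beta$. The function $\ell\mapsto\int_{A_\ell}(1-w)\,d\mathbb P$ is continuous and nonincreasing. It vanishes at $\ell=1$ and is at least $\beta-t$ at $\ell=t$. Let $\ell(t)\ge t$ be the largest point at which it equals $\beta-t$, and put
$$w_t=w+(1-w)I_{A_{\ell(t)}}.$$
This is a $t$-trimming. The family is nested because $\ell(t)$ increases with $t$. By (10),
$$\Big\|\int w_tX\,d\mathbb P\Big\|\le(1+b)\rho(\beta)+\rho(\ell(t))\le(2+b)\rho(t).$$

The rule thus satisfies (8) for every $t<\tau$, and $B(\beta)\le b$. Finally, $b\to\Lambda$ as $\eta\downarrow0$. □

## 7. From nested rules to non-randomized depths

On atomless distributions, fractional weights can be replaced by an ordinary depth at an arbitrarily small cost. The argument is a purification in the spirit of Dvoretzky *et al.* [17].

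**Proposition 7.1.** *Consider a nested rule on $\mathcal P$ with relative maxbias $B$, and let $\eta>0$. There is a non-randomized depth on $\mathcal P_0$ whose trimmed means have relative maxbias at most $(1+3\eta)B(\beta)$ for all $0<\beta<1/2$.*

*Proof.* Let $P\in\mathcal P_0$. Since $P\otimes P$ gives no mass to the diagonal, there is $\varepsilon>0$ with $P\otimes P\{\|x-y\|\le\varepsilon\}\le1/8$. Let $g$ be a $\beta$-trimming with $\beta<1/2$. Two independent draws from $gP/(1-\beta)$ have joint density at most $4$ with respect to $P\otimes P$. They are therefore more than $\varepsilon$ apart with probability at least $1/2$, which gives $\sigma(g)\ge\varepsilon/2$.

Partition $\mathbb F$ into countably many Borel cells of diameter at most $\delta=\eta\varepsilon/2$. Let $\pi$ map each cell to one of its points, and let $P'$ be the image of $P$ under $\pi$. As $P$ is atomless, there is a Borel function $u$ that is uniformly distributed on $(0,1)$ conditionally on each cell of positive mass. Let $(w'_\beta)$ be the trimmings that the rule assigns to $P'$, and define
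$$E_\beta=\{x:u(x)\le w'_\beta(\pi x)\},\qquad D(x;P)=\sup\{\beta:x\in E_\beta\}.$$
Outside the null cells, the sets $E_\beta$ decrease with $\beta$, and $P(E_\beta)=1-\beta$. Hence the $\beta$-trimming of $D$ is almost surely $I_{E_\beta}$.

Let $g'$ be the cellwise average of $g$. It is a $\beta$-trimming of $P'$, and $\sigma(g')\le\sigma(g)+\delta$. Moreover,
$$\mu(I_{E_\beta})-\mu(g)=\mu(w'_\beta)-\mu(g')+\frac1{1-\beta}\int(I_{E_\beta}-g)(x-\pi x)\,dP.$$
Since $\int|I_{E_\beta}-g|\,dP\le2\beta$, the norm of the right side is at most
$$B(\beta)(\sigma(g)+\delta)+\frac{2\beta\delta}{1-\beta}.$$
The claim follows from $\delta\le\eta\sigma(g)$ and $\beta/(1-\beta)\le\kappa(\beta)\le B(\beta)$. □

**Corollary 7.2.** *Over non-randomized depths on $\mathcal P_0$, the infimum of $\sup_\beta B(\beta)/\kappa(\beta)$ is $\sqrt2$. For $0<\beta<\tau\le1/2$, the infimum of $B(\beta)$ over those depths with $B(t)<\infty$ for all $t<\tau$ is $\Lambda_\tau(\beta)$.*

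*Proof.* Combine Corollary 4.2, Theorems 5.3 and 6.2, and Proposition 7.1. □

Table 1 evaluates the bounds at the two trimming proportions used for the mean square error comparisons in [6].

Table 1: Relative maxbias, rounded to three decimals.

| | $\beta=.2$ | $\beta=.45$ |
|---|---|---|
| Lower bound $\kappa$ for all estimators | $.577$ | $2.121$ |
| Infimum over nested rules with finite bias at all proportions below $1/2$ | $.577$ | $2.846$ |
| Rule (4) | $\le.816$ | $\le3.000$ |
| Empirical fuzzy trimmed mean | $1.155$ | $4.243$ |
| $D_\theta$-depth-based fuzzy trimmed mean | $\ge1.155$ | $\ge5.500$ |

## 8. Concluding remarks

In terms of relative maxbias, the room for improving the trimmed means of [6] by changing the depth is now known exactly. One nested rule improves on both the empirical and the $D_\theta$-depth-based fuzzy trimmed means by a factor of at least $\sqrt2$ at every proportion. On the other hand, no depth with finite bias at all proportions below $1/2$ reaches the bound $\kappa(\beta)$ for any $\beta>1/4$. These are worst-case statements, so they do not conflict with the good behaviour observed in [6] for particular models.

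Two questions remain open. The rule in Theorem 6.2 depends on $\beta$, and we have not proved that a single rule attains $\max\{1,2\sqrt\beta\}\kappa(\beta)$ at all proportions simultaneously. In addition, the depths of Proposition 7.1 are not claimed to satisfy the axioms of Zuo and Serfling [18]. For depths with convex upper level sets, Corollary 4.2 and Remark 5.4 only place the best constant between $\sqrt2$ and $2\sqrt2$.
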